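# RATE-OPTIMAL CONFIDENCE INTERVALS FOR THE VOLUME OF A CONVEX BODY FROM ISOTROPIC RAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to constant factors, how precisely the volume of a convex body can be inferred from the lengths of $2N$ isotropic rays emanating from an interior point. A nonlinear version of the nucleator is introduced. It is unbiased and has data-dependent confidence intervals that are valid for every convex body, with no smoothness assumption. For large $N$, their expected length is bounded by an explicit functional of the surface body. No procedure with the same number of non-adaptive isotropic rays improves on this order uniformly over the bodies lying between the given body and its surface body. In dimension three the order is $N^{-3/2}$ for every convex body, whereas every weighted nucleator has worst-case root mean squared error of order at least $N^{-5/4}$. In dimensions three and higher, the rays can be taken from two independent uniform rotations of one fixed configuration. The optimal order for 100% intervals is also found. Constants depend on the dimension, the confidence level, and the inner and outer radii about the reference point.

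Keywords: Confidence interval; Convex body; Nucleator; Rotational design; Stereology; Surface body.

## 1. INTRODUCTION

Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body with the origin $o$ in its interior. We wish to estimate its volume

$$\lambda_n(K)=\kappa_n\int_{S^{n-1}}\rho_K(u)^n\,\sigma(du) \tag{1.1}$$

from finitely many values of the radial function $\rho_K$. Here $\sigma$ is the uniform probability measure on the sphere and $\kappa_n$ is the volume of the unit ball $B$. The *nucleator* of Gundersen (1988) and its weighted refinements have the form

$$\widehat V_w=\sum_{x\in X}w(x,X)\rho_K(x)^n, \tag{1.2}$$

where $X\subset S^{n-1}$ is a finite random set of directions.

Variance predictors for such estimators are studied by González-Villa *et al.* (2017) and Gomez-Perez *et al.* (2019). Rigorous intervals were given by Dare (2026) for *rotational designs*, that is, uniformly rotated fixed configurations. For $N$ rays in the plane, his 100% bound decays like $N^{-1}$. In $\mathbb R^3$ his bound requires bounded second derivatives of $\rho_K$, which excludes bodies with edges. His data-dependent 95% interval rests on a bound for the harmonic tail of the integrand, which has to be supplied in advance. This raises a basic question: how short can a confidence interval be if it has to be valid for every convex body?

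We answer this question body by body. Let $K_\varepsilon$ be what remains of $K$ after removing all caps whose part of $\partial K$ is seen from $o$ under a solid angle of at most $\varepsilon$. This is the *surface body* of Schütt and Werner (2004) for the boundary measure induced by $\sigma$. Put

$$D_K(N)=N^{-1/2}\,\|\rho_K-\rho_{K_{1/N}}\|_{L^2(\sigma)},\qquad W_K(N)=\lambda_n(K\setminus K_{1/N}). \tag{1.3}$$

From $2N$ rays we construct an unbiased estimator, a $1-\alpha$ interval and a 100% interval, all valid for every convex body. For large $N$ the expected lengths of the intervals are at most constant multiples of $D_K(N)$ and $W_K(N)$ (Theorem 3.2). Both orders are optimal among non-adaptive isotropic designs (Theorem 3.3). For $0<\alpha<1/2$, optimality is meant in the local minimax sense, over the bodies between $K_{1/N}$ and $K$.

The geometric core of the paper is the relation

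$$\int_{S^{n-1}}(\rho_K-\rho_{K_\varepsilon})^{n-1}\,d\sigma\asymp\varepsilon^2, \tag{1.4}$$

which holds for every convex body and small $\varepsilon$ (Theorem 2.4). It reflects the fact that all convex bodies have the same total Gauss curvature. The exponents in (1.3) and (1.4) agree exactly when $n=3$. Hence **in $\mathbb R^3$ the locally minimax length of a 95% interval has order $N^{-3/2}$ at every convex body**, be it a ball, a cylinder or a polytope. For $n\ge3$, the worst-case order of our estimator cannot be improved by choosing the rays sequentially, and no estimator of the form (1.2) attains it in mean square (Proposition 3.4).

Several lines of work are related. For convex functions on a $d$-dimensional cube, Katscher *et al.* (1996) obtain the worst-case integration order $N^{-1/2-2/d}$ with adaptive randomized methods; see Novak and Petras (1994) for $d=1$. The closest recent work is Bonito *et al.* (2026). They determine worst-case $L^p$ recovery rates for convex functions, in part up to logarithmic factors, and show that nonlinear reconstruction from suitable points outperforms linear methods. That qualitative phenomenon is therefore theirs. Our results concern inference at each individual body, and no logarithm is lost, even in the critical case $n=3$.

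For independent points *inside* a body, Bárány and Larman (1988) compare the volume missed by the convex hull with that missed by the floating body. Our result on 100% intervals is an analogue of theirs. For random boundary points the missed volume has order $N^{-2/(n-1)}$ for smooth bodies (Schütt and Werner, 2003) and $N^{-n/(n-1)}$ for simple polytopes (Reitzner *et al.*, 2023). Correcting a convex hull by a second sample is a form of the control variate method, used for interior points by Gayraud (1997); see also Baldin and Reiß (2016).

Section 2 contains the geometry and proves (1.4). Section 3 introduces the designs and the estimator, states the optimality results and discusses dimensions two and three. The proof of the local lower bound closes the paper.

## 2. SURFACE BODIES IN A DETERMINISTIC FRAMEWORK

Write $d=n-1$ and $S=S^{n-1}$. Let $\|\cdot\|_q$ be the norm of $L^q(\sigma)$, and $|A|$ the $d$-volume of a subset of a hyperplane. Let $\mathbb K$ be the class of convex bodies with $o$ in the interior, and let $\mathbb K(r,R)$ consist of those with $rB\subset K\subset RB$, where $0<r<R$.

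In this section $K\in\mathbb K(r,R)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $n,r,R$. We always assume $0<\varepsilon\le\varepsilon_*$, with $\varepsilon_*=\varepsilon_*(n,r,R)$ sufficiently small.

The solid angle of a cone $\Gamma$ is $\sigma(\Gamma)=\sigma(\Gamma\cap S)=\lambda_n(\Gamma\cap B)/\kappa_n$. For $u\in S$ and $A\subset u^\perp$, the cone over $u+A$ has solid angle

$$\frac1{n\kappa_n}\int_A(1+\|z\|^2)^{-n/2}\,dz. \tag{2.1}$$

This is always $\lesssim|A|$, and it is $\asymp|A|$ if $A\subset CB$.

Let $p$ be the gauge function of $K$. It is convex, positively homogeneous and $1/r$-Lipschitz, and $p=1/\rho_K$ on $S$. The *cap function* of a vector $y\in\mathbb R^n$ is

$$g(x)=y\cdot x-p(x),\qquad\text{with}\quad\Gamma(g)=\{g>0\},\quad v(g)=\sigma(\Gamma(g)).$$

It is concave and superadditive, and $\Gamma(g)$ is an open convex cone. For $u\in S$ and $\tau\ge0$, the point $u/(p(u)+\tau)$ lies in the cap $\{x\in K:y\cdot x>1\}$ if and only if $\tau<g(u)$.

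The *section* of $g$ at $u$ is $\{z\in u^\perp:g(u+z)>0\}$. If it is non-empty and bounded, then by convexity $\Gamma(g)$ is the cone over $u$ plus this section. For every cap function,

$$2g(x)-g(x+e)-g(x-e)=p(x+e)+p(x-e)-2p(x). \tag{2.2}$$

The right-hand side does not depend on $y$, is convex in $e$, and vanishes at $e=o$.

The surface body $K_\varepsilon$ has gauge $p+\delta_\varepsilon$, where

$$\delta_\varepsilon(x)=\delta^K_\varepsilon(x)=\sup\{g(x):v(g)\le\varepsilon\}\ge0.$$

**Lemma 2.1.** *Let $g$ be the cap function of $y$.*

*(a) If $v(g)\le\varepsilon$, then $\max_Sg\lesssim\varepsilon^{1/d}$ and $\|y\|\lesssim1$.*

*(b) If $w\in S$ and $g(w)=t>0$, then $\lambda_n\{x\in B:g(x)>-At\}\le(A+1)^n\kappa_nv(g)$ for all $A>0$.*

*(c) If $w\in S$ and $g(w)=t>0$, then $\sigma\{u\in S:g(u)\ge t/2\}\ge2^{-n}v(g)$.*

*Proof.* (a) Let $H=\max_Sg$. Evaluating $g$ at $y/\|y\|$ gives $\|y\|\le H+1/r$. If $H>0$, then $g$ is positive within distance $H/(H+2/r)$ of a maximizer, so $v(g)\gtrsim\min(H,1)^d$.

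(b) By superadditivity, $x\mapsto x+Aw$ maps the set into $\Gamma(g)\cap(A+1)B$.

(c) The map $x\mapsto(x+w)/2$ sends $\Gamma(g)\cap B$ into $\{x\in B:g(x)\ge t/2\}$. The direction $u$ of any point of the latter set satisfies $g(u)\ge t/2$. □

In particular, $K_\varepsilon\in\mathbb K(r/2,R)$, and for large $N$,

$$\|\delta_\varepsilon\|_\infty\lesssim\varepsilon^{1/d},\qquad D_K(N)\asymp N^{-1/2}\|\delta_{1/N}\|_2,\qquad W_K(N)\asymp\|\delta_{1/N}\|_1. \tag{2.3}$$

The next lemma adapts the centred sections of Caffarelli (1996). Its second part is the symmetry argument familiar from Macbeath regions. We use John's ellipsoid theorem and the inclusion $-G\subset dG$ for a bounded open convex set $G\subset\mathbb R^d$ with centroid $o$; see Schneider (2014).

**Lemma 2.2.** *For $u\in S$ and $0<t\le1$ there is a cap function $g=g_{u,t}$, depending measurably on $(u,t)$, with $g(u)=t$ and the following properties.*

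*(a) Its section $G$ at $u$ satisfies $G\subset CB$, $-G\subset dG$, and $E\subset G\subset n^2E$ for an open ellipsoid $E=-E$ in $u^\perp$. Thus $v(g)\asymp|G|\asymp|E|$. Moreover $g\le nt$ on $u+u^\perp$, and $g(x)\le nt\|x\|$ for all $x$.*

*(b) If $0<\gamma<1$ and $x\in u+(1-\gamma)G$, then $g(x)\ge\gamma t$. Every cap function $g'$ with $g'(x)\ge\gamma t/2$ has $v(g')\gtrsim\gamma^{2d}v(g)$.*

*Proof.* For $\xi\in u^\perp$ let $g^\xi$ be the cap function of $(p(u)+t)u+\xi$, with section $G^\xi$. Put

$$\Phi(\xi)=\int_{u^\perp}g^\xi(u+z)_+\,dz,\qquad U=\{\xi\in u^\perp:\xi\cdot z<p(z)\text{ for all }z\in u^\perp\setminus\{o\}\}.$$

The function $\Phi$ is convex and lower semicontinuous, and $U$ is non-empty, bounded and open. On $U$ the sections are locally uniformly bounded, so $\Phi$ is finite with gradient $\int_{G^\xi}z\,dz$. Outside $U$, superadditivity gives $g^\xi\ge t/2$ on a half-infinite cylinder in $u+u^\perp$, so $\Phi=\infty$.

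Hence $\Phi$ has a minimizer in $U$, and the corresponding section $G$ has centroid $o$. For two minimizers $\xi,\xi'$, equality in the convexity inequality forces $G^\xi=G^{\xi'}$. Then $(\xi-\xi')\cdot z=0$ on $\partial G$, so $\xi=\xi'$. Being unique, the minimizer is measurable in $(u,t)$.

(a) We have $-G\subset dG$, and John's theorem for $G\cap(-G)$ gives $E$. For $z\in G$,

$$u=\tfrac1n(u+z)+\tfrac dn(u-z/d),$$

and $g$ is positive at both points on the right. Concavity gives $g(u+z)\le nt$, and homogeneity gives $g(x)\le nt\|x\|$. Since the linear part of $g$ cancels, we also get $\frac1np(u+z)+\frac dnp(u-z/d)-p(u)\le t$. Thus $\|z\|\le nR(1+1/r)$.

(b) The first claim follows from concavity. As $x+\gamma E\subset u+G$, the quantity (2.2) is less than $2nt$ for $e\in\gamma E$. By convexity it is less than $\gamma t$ for $e\in E'=\frac{\gamma^2}{2n}E$. Applying (2.2) to $g'$ gives $g'(x+e)+g'(x-e)>0$ on $E'$. So $g'$ is positive on at least half of $x+E'$, and (2.1) applies. □

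Given $\varepsilon$, let $\Omega=\{u\in S:\delta_\varepsilon(u)>0\}$. For $u\in\Omega$ put $t_u=2\delta_\varepsilon(u)$ and $g_u=g_{u,t_u}$. Denote the section, ellipsoid and vector of $g_u$ by $G_u$, $E_u$ and $y_u=(p(u)+t_u)u+\xi_u$. Then

$$\varepsilon<v(g_u)\le C_0\varepsilon. \tag{2.4}$$

The first inequality holds because $g_u(u)>\delta_\varepsilon(u)$. For the second, apply Lemma 2.2(b) with $x=u$, $\gamma=1/2$, and a cap function with $v(g')\le\varepsilon$ and $g'(u)\ge t_u/4$. The same lemma shows that for each $\gamma\in(0,1)$ there is $\eta=\eta(\gamma,n,r,R)\in(0,1)$ such that

$$g_u(x)-\delta_{\eta\varepsilon}(x)\ge\gamma t_u/2,\qquad x\in u+(1-\gamma)G_u. \tag{2.5}$$

The caps $g_u$ may overlap heavily close to $\partial K$. At depths exceeding $\delta_{\eta\varepsilon}$ they do not.

**Lemma 2.3.** *For $0<\eta<1$ and $w\in S$,*

$$\sigma\{u\in\Omega:g_u(w)>\delta_{\eta\varepsilon}(w)\}\lesssim\eta^{-n}\varepsilon.$$

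*Proof.* It suffices to bound the measure of $A=\{u\in\Omega:g_u(w)\ge\tau\}$ uniformly in $\tau\in(\delta_{\eta\varepsilon}(w),1]$. Let $g^*=g_{w,\tau}$ have section $G^*$, and put $P=\Gamma(g^*)\cap B$. Then $\lambda_n(P)>\kappa_n\eta\varepsilon$.

For $u\in A$, the function $\ell=g_u-g^*$ is linear, $\ell(w)\ge0$, and $\ell\le g_u\lesssim t_u$ on $w+G^*$. Hence, for $z\in G^*$,

$$g_u(w+z)\ge\ell(w+z)=n\ell(w)-d\,\ell(w-z/d)>-Ct_u.$$

By homogeneity, the convex set $P_u=\{x\in B:g_u(x)>-Ct_u\}$ contains $P$. It also contains the segment $[o,u]$, and $\lambda_n(P_u)\lesssim\varepsilon$ by Lemma 2.1(b).

Choose affine coordinates in which the John ellipsoid of $P$ is the unit ball. In these coordinates each $P_u$ contains the open unit ball and has volume $\lesssim1/\eta$. It therefore lies in the concentric ball of radius $C/\eta$. Returning to the original coordinates,

$$\kappa_n\sigma(A)\le\lambda_n\Big(\bigcup_{u\in A}P_u\Big)\lesssim\eta^{-n}\lambda_n(P)\lesssim\eta^{-n}\varepsilon$$

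whenever $A\neq\emptyset$. □

We can now prove the main geometric result. Part (a) compares a cap with the set of normals of nearby caps. This idea underlies Alexandrov's estimate for the Monge–Ampère measure, and the duality between caps of a body and of its polar in Arya *et al.* (2022). We use it in a double-counting argument, which involves no summation over scales.

**Theorem 2.4.** *Let $K\in\mathbb K(r,R)$, $0<\varepsilon\le\varepsilon_*$ and $q\in\{1,2\}$. Then*

*(a) $\int_S\delta_\varepsilon^{\,d}\,d\sigma\asymp\varepsilon^2$;*

*(b) $\|\delta_\varepsilon\|_q\lesssim\|\delta_{\varepsilon/2}\|_q$;*

*(c) $\|\delta^L_\varepsilon\|_q\lesssim\|\delta^K_\varepsilon\|_q$ for every convex body $L$ with $K_\varepsilon\subset L\subset K$.*

*Proof. Upper bound in (a).* Let $Z$ be the set of pairs $(u,\theta)\in S\times S$ such that, for some $s>0$, the cap function $g$ of $s\theta$ has $g(u)>0$ and $v(g)\le C_0\varepsilon$. For fixed $\theta$ the cones $\Gamma(g)$ increase with $s$. Hence $(\sigma\otimes\sigma)(Z)\le C_0\varepsilon$.

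Fix $u\in\Omega$ and let $E_u^\circ$ be the polar of $E_u$ in $u^\perp$. For $\xi\in\frac{t_u}{2n^2}E_u^\circ$, let $g'$ be the cap function of $y'=y_u-\frac{t_u}2u+\xi$. Then $g'(u)>0$, and $g'\le g_u$ on $u+\overline{G_u}$. The section of $g'$ is convex, contains $o$ and misses $\partial G_u$, so it lies in $G_u$. Thus $v(g')\le C_0\varepsilon$ and $(u,y'/\|y'\|)\in Z$.

The number $y'\cdot u=p(u)+t_u/2\asymp1$ does not depend on $\xi$, and $\|y'\|\lesssim1$ by Lemma 2.1(a). By (2.1), the directions $y'/\|y'\|$ fill a set of measure $\asymp t_u^d|E_u^\circ|\asymp t_u^d/\varepsilon$. Fubini's theorem gives $\int_\Omega t_u^d\,\sigma(du)\lesssim\varepsilon^2$.

*Lower bound in (a).* Suppose that $\theta$ is not one of the countably many facet normals of $K$. The solid angle of the cap function of $s\theta$ then increases continuously from $0$ to $1/2$. Let $s(\theta)$ be the largest $s$ for which it equals $\varepsilon$, and let $g^\theta$ be the corresponding cap function. By Lemma 2.1(c), the set

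$$Z'=\{(u,\theta):g^\theta(u)\ge\tfrac12\max_Sg^\theta\}$$

has measure at least $2^{-n}\varepsilon$.

Let $(u,\theta)\in Z'$. Then $0<g^\theta(u)\le\delta_\varepsilon(u)$, so $u\in\Omega$ and $\max_Sg^\theta\le t_u$. Write $s(\theta)\theta-y_u=bu+\xi$ with $\xi\in u^\perp$. Here $b=g^\theta(u)-t_u\in(-t_u,0)$, and

$$b+\xi\cdot z=g^\theta(u+z)-g_u(u+z)\le Ct_u,\qquad z\in E_u.$$

Hence $\xi\in Ct_uE_u^\circ$. With $a=p(u)+t_u$, the vector $\theta$ is the direction of $u+(\xi_u+\xi)/(a+b)$. We have $a+b\ge1/R$ and $\|\xi_u\|\lesssim1$, and $E_u^\circ$ contains a centred ball of radius $c$. Therefore

$$\frac{\xi_u+\xi}{a+b}\in\frac{\xi_u}a+Ct_uE_u^\circ.$$

By (2.1), the fibre of $Z'$ over $u$ has measure $\lesssim t_u^d/\varepsilon$. Thus $\varepsilon^2\lesssim\int_\Omega t_u^d\,\sigma(du)$.

*Proof of (b).* Fix $u\in\Omega$ and drop it from the notation. We first find a cap of solid angle at most $\varepsilon/2$ and height comparable to $t$ inside the cone of $g$.

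Let $\langle\cdot,\cdot\rangle_E$ be the inner product on $u^\perp$ with unit ball $n^2E$. Let $z_0$ maximize $g(u+z)+\frac t2\|z\|_E^2$ over $\overline G$. Comparison with $z=o$ gives $g(u+z_0)\ge t/2$. For $0<\beta\le1/16$ define

$$\ell(z)=g(u+z_0)-t\langle z_0,z-z_0\rangle_E,\qquad g'(u+z)=g(u+z)-\ell(z)+\beta t.$$

Affine functions on $u+u^\perp$ extend to linear functions on $\mathbb R^n$, so $g'$ extends to a cap function. By the choice of $z_0$,

$$g'(u+z_0)=\beta t,\qquad g'(u+z)\le\beta t-\tfrac t2\|z-z_0\|_E^2\quad\text{for }z\in\overline G.$$

If $z\in\partial G$ and $\|z-z_0\|_E^2<2\beta$, then $\ell(z)\ge t/2-t\sqrt{2\beta}\ge\beta t$. So $g'\le0$ on all of $u+\partial G$. It follows that the section of $g'$ lies in $\{z\in G:\|z-z_0\|_E^2<2\beta\}$, and $v(g')\lesssim\beta^{d/2}\varepsilon$. Fix the constant $\beta$ so that $v(g')\le\varepsilon/2$.

On $u+G$ we have $g'\ge-(n+2)t$. With $\gamma=\beta/(2n+6)$, concavity gives $\delta_{\varepsilon/2}\ge g'\ge\beta t/2$ on

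$$u+(1-\gamma)z_0+\tfrac\gamma2G\subset u+(1-\tfrac\gamma2)G.$$

By (2.1) and (2.5), there are constants $c,\eta>0$ for which

$$A_u=\{w\in S:\delta_{\varepsilon/2}(w)\ge ct_u,\ g_u(w)>\delta_{\eta\varepsilon}(w)\}$$

has measure $\gtrsim\varepsilon$. Fubini's theorem and Lemma 2.3 now give

$$\varepsilon\int_\Omega t_u^q\,\sigma(du)\lesssim\int_\Omega\int_{A_u}\delta_{\varepsilon/2}(w)^q\,\sigma(dw)\,\sigma(du)\lesssim\varepsilon\|\delta_{\varepsilon/2}\|_q^q.$$

*Proof of (c).* Let $A$ be a large constant, $u\in S$ and $\delta_{A\varepsilon}(u)<t\le1$. Then $g_{u,t}$ has solid angle greater than $A\varepsilon$. Denote its section and ellipsoid by $G$ and $E$. For large $A$, Lemma 2.2(b) shows that $\delta_\varepsilon\le t/4$ on $u+G/2$.

The gauge of $L$ satisfies $p\le p_L\le p+\delta_\varepsilon$. Hence, by (2.2),

$$p_L(u+e)+p_L(u-e)-2p_L(u)<4t,\qquad e\in E/2.$$

A cap function of $L$ with value at least $2t$ at $u$ is thus positive on at least half of $u+E/2$. Its solid angle is at least $cA\varepsilon$, which exceeds $\varepsilon$ for large $A$. Consequently $\delta_\varepsilon^L\le2\delta^K_{A\varepsilon}$, and we apply (b) a bounded number of times. □

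**Corollary 2.5.** *For $K\in\mathbb K(r,R)$ and $N\ge N_0(n,r,R)$, the following bounds hold up to constant factors.*

| | $D_K(N)$ | $W_K(N)$ |
|---|---|---|
| $n=2$ | between $N^{-5/2}$ and $N^{-2}$ | $\asymp N^{-2}$ |
| $n=3$ | $\asymp N^{-3/2}$ | between $N^{-3/2}$ and $N^{-1}$ |
| $n\ge4$ | between $N^{-1-1/d}$ and $N^{-1/2-2/d}$ | between $N^{-1-1/d}$ and $N^{-2/d}$ |

*Proof.* For $q\le d$, Theorem 2.4(a) and (2.3) give

$$\varepsilon^{1+q/d}\lesssim\|\delta_\varepsilon\|_\infty^{q-d}\|\delta_\varepsilon\|_d^d\le\|\delta_\varepsilon\|_q^q\le\|\delta_\varepsilon\|_d^q\lesssim\varepsilon^{2q/d}.$$

For $q=2$ and $d=1$ all inequalities are reversed. Take $\varepsilon=1/N$. □

## 3. STOCHASTIC IMPLICATIONS

From now on constants may also depend on the level $\alpha$. We call a random set $X\subset S$ of $N$ points *regular* if it satisfies the following conditions, with a constant $\Lambda$ depending only on $n$.

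- **(D1)** For bounded measurable $f$, the average $N^{-1}\sum_{x\in X}f(x)$ has mean $\int f\,d\sigma$ and variance at most $\Lambda\|f\|_2^2/N$.
- **(D2)** For every open convex cone $\Gamma$, we have $\mathbb P(X\cap\Gamma=\emptyset)\le\Lambda e^{-N\sigma(\Gamma)/\Lambda}$.
- **(D3)** Every point of $S$ is within geodesic distance $\Lambda N^{-1/(2d)}$ of $X$.

One example is jittered sampling. Partition $S$ into $N$ cells of equal area and diameter $O(N^{-1/d})$ (Leopardi, 2009), and place independent uniform points in the cells. Then (D3) holds, and (D1) and (D2) hold even with $\Lambda=1$.

For $n\ge3$ there are also regular rotational designs. On $S^2$, variance bounds of the type (D1) go back to the arithmetic construction of Lubotzky *et al.* (1986). We need (D2) as well, and use a probabilistic construction.

**Proposition 3.1.** *Let $n\ge3$ and let $\Theta$ be uniform on $\mathrm{SO}(n)$. For every $N\ge N_0(n)$ there is a fixed set $X_0\subset S$ of $N$ points such that $\Theta X_0$ is regular.*

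*Proof.* We show that $N$ independent uniform points $x_1,\dots,x_N$ form a suitable $X_0$ with positive probability. By a union bound over a net, (D3) holds with probability tending to one.

*Condition (D1).* Let $P_k$ be the Legendre polynomial of dimension $n$ with $P_k(1)=1$. Let $f_k$ be the projection of $f$ onto the spherical harmonics of degree $k$, a space of dimension $N_k\asymp k^{n-2}$. The mean in (D1) is correct for any $X_0$. By Schur orthogonality and the addition theorem, the variance is

$$\frac1N\sum_{k\ge1}(1+U_k)\|f_k\|_2^2,\qquad U_k=\frac1N\sum_{i\ne j}P_k(x_i\cdot x_j).$$

For $k\ge1$ we have $|P_k|\le1$, $\int P_k(x\cdot z)\,\sigma(dz)=0$ and

$$\int P_k(x\cdot z)P_k(z\cdot x')\,\sigma(dz)=P_k(x\cdot x')/N_k.$$

Expand $\mathbb EU_k^4$ as a sum over multigraphs with four edges. Terms with a vertex of degree one vanish. There remain the quadruple edge, two double edges, the four-cycle, and the triangle with one doubled edge. Each occurs $O(N^4)$ times, and terms of the last three kinds have modulus at most $N_k^{-2}$. Thus

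$$\mathbb EU_k^4\lesssim\mathbb EP_k(x_1\cdot x_2)^4+N_k^{-2}.$$

For $n\ge4$ the first term is at most $1/N_k\lesssim k^{-2}$. For $n=3$, Bernstein's inequality $|P_k(\cos\phi)|\le(k\sin\phi)^{-1/2}$ bounds it by $\mathbb E|P_k(x_1\cdot x_2)|^3\lesssim k^{-3/2}$. So $\sum_k\mathbb EU_k^4$ is bounded in terms of $n$. For large $\Lambda$, Markov's inequality gives $\sup_k(1+U_k)\le\Lambda$ with probability at least $3/4$.

*Condition (D2).* We may assume that $\sigma(\Gamma)\ge1/N$ and $\Gamma\ne\mathbb R^n$. Let $x+E$ be the open John ellipsoid of $\Gamma\cap B$, with centre $x$. Put $w=x/\|x\|$ and $E'=E\cap w^\perp$. Then $w+E'\subset\Gamma$. Since $E\subset B$, we have $|E'|\ge\lambda_n(E)/2\gtrsim\sigma(\Gamma)$, and the semi-axes of $E'$ lie in $[c/N,1]$. Round them down to powers of two. This shows that $\Gamma$ contains a rotated copy of a cone $A$ with $\sigma(A)\gtrsim\sigma(\Gamma)$, taken from a fixed list of $O((\log N)^d)$ cones.

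For a cone $A$ in the list, let $m=N\sigma(A)$ and $Z=\mathbb P_\Theta(\Theta X_0\cap A=\emptyset)$. The value of $Z$ is the same for all rotated copies of $A$, and $\mathbb EZ\le e^{-m}$. Moving one point of $X_0$ changes $Z$ by at most $m/N$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le m^2/N$. Use Chebyshev's inequality if $m\le\frac12\log N$, and Markov's inequality otherwise. This yields

$$\mathbb P(Z>2e^{-m/2})\le\min\{m^2e^m/N,\ e^{-m/2}\}\lesssim N^{-1/4}.$$

A union bound over the list shows that (D2) holds with probability tending to one. All constants in this proof depend only on $n$. □

We now define the estimator. Let $X$ and $Y$ be independent regular designs of $N$ points each, for instance two independent rotations of $X_0$. Both are drawn before any ray is measured. Let $\rho_-$ be the radial function of

$$K^-=\operatorname{conv}\big(\{o\}\cup\{\rho_K(x)x:x\in X\}\big),$$

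and let

$$\rho_+(u)=\sup\{\rho_L(u):L\in\mathbb K,\ \rho_L=\rho_K\text{ on }X\}\in(0,\infty].$$

Both functions are determined by the data, and $\rho_-\le\rho_K\le\rho_+$. If $K^-\in\mathbb K$ has gauge $p_-$, it is enough to consider bodies $L$ spanned by $K^-$ and one more point. This gives the formula

$$1/\rho_+(u)=\max_{x\in X}\,\sup_{s>0}\,s^{-1}\big(p(x)-p_-(x-su)\big)_+.$$

Define

$$\widehat V=\lambda_n(K^-)+\frac{\kappa_n}N\sum_{y\in Y}\big(\rho_K(y)^n-\rho_-(y)^n\big),\qquad\widehat s^{\,2}=\frac{\Lambda\kappa_n^2}N\int_S(\rho_+^n-\rho_-^n)^2\,d\sigma, \tag{3.1}$$

where $\Lambda$ is the constant in (D1). For $0<\alpha<1$ set

$$J_\alpha=\Big[\widehat V-\frac{\widehat s}{\sqrt\alpha},\ \widehat V+\frac{\widehat s}{\sqrt\alpha}\Big],\qquad J_0=\Big[\kappa_n\!\int_S\rho_-^n\,d\sigma,\ \kappa_n\!\int_S\rho_+^n\,d\sigma\Big].$$

Neither $r$ nor $R$ enters these definitions. We write $|J|$ for the length of an interval, and $\mathbb E_L$ for expectation when the sampled body is $L$. Finally, let

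$$\mathcal N_N(K)=\{L\in\mathbb K:K_{1/N}\subset L\subset K\}.$$

**Theorem 3.2** (Confidence intervals for all convex bodies)**.** *Let $n\ge2$ and $0<\alpha<1$, and let $X,Y$ be independent regular designs of $N$ points.*

*(a) For every $K\in\mathbb K$, the estimator $\widehat V$ is unbiased for $\lambda_n(K)$. The interval $J_\alpha$ contains $\lambda_n(K)$ with probability at least $1-\alpha$, and $J_0$ always contains it.*

*(b) Let $K\in\mathbb K(r,R)$ and $N\ge N_0(n,r,R)$. For every $L\in\mathcal N_N(K)$, and in particular for $L=K$,*

$$(\operatorname{Var}_L\widehat V)^{1/2}+\mathbb E_L|J_\alpha|\lesssim D_K(N),\qquad\mathbb E_L|J_0|\lesssim W_K(N).$$

*Proof.* (a) Condition on $X$ and apply (D1) to $Y$ and $f=\rho_K^n-\rho_-^n$. This gives $\mathbb E(\widehat V\mid X)=\lambda_n(K)$ and $\operatorname{Var}(\widehat V\mid X)\le\widehat s^{\,2}$. The claims follow from Chebyshev's inequality and $\rho_-\le\rho_K\le\rho_+$.

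(b) Since $\mathcal N_N(K)\subset\mathbb K(r/2,R)$, Theorem 2.4(c) reduces the claim to $L=K$. For large $N$, every point of $S$ is within distance $r/(4R)$ of $X$. Then $K^-\supset\operatorname{conv}(rX)\supset\frac r2B$. Every $M\in\mathbb K$ that agrees with the data contains $K^-$. Its gauge is therefore $2/r$-Lipschitz, and hence at least $1/(2R)$ on $S$. Thus $r/2\le\rho_-\le\rho_+\le2R$, and

$$\rho_+^n-\rho_-^n\asymp b:=1/\rho_--1/\rho_+\lesssim1.$$

We claim that

$$\mathbb P\big(b(u)>2n\delta_\varepsilon(u)\big)\lesssim e^{-cN\varepsilon},\qquad u\in S,\quad\varepsilon\le\varepsilon_*. \tag{3.2}$$

Take $\delta_\varepsilon(u)<t\le1$, and let $g=g_{u,t}$ have vector $y$ and ellipsoid $E$. Then $v(g)>\varepsilon$. Let $e_1,\dots,e_d$ be the semi-axis vectors of $E$, put $\beta=1/(8d)$, and consider the subsets

$$A_0=\beta E,\qquad A_{\pm i}=\pm e_i/2+\beta E\quad(1\le i\le d)$$

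of $E$. The cone over each $u+A_i$ has solid angle $\gtrsim\varepsilon$. By (D2), outside an event of probability $\lesssim e^{-cN\varepsilon}$, there are $z_i\in A_i$ such that every $u+z_i$ has its direction in $X$. Since $1/(2\sqrt d)-\beta\ge2\beta$, the convex hull of the $z_{\pm i}$ contains $2A_0$.

Let $M\in\mathbb K$ agree with the data; $K^-$ is one such body. The concave function $g^M(x)=y\cdot x-p_M(x)$ equals $g$ at the points $u+z_i$, so its values there lie in $(0,nt]$. It is therefore positive on $u+2A_0$, and

$$0<g^M(u)\le2g^M(u+z_0)-g^M(u+2z_0)\le2nt.$$

All the values $p_M(u)$ thus lie in one interval of length $2nt$, so $b(u)\le2nt$. Letting $t\downarrow\delta_\varepsilon(u)$ proves (3.2).

Apply (3.2) with $\varepsilon=2^j/N$ and integrate over $u$. For $q\in\{1,2\}$,

$$\mathbb E\|b\|_q^q\lesssim\sum_{j\ge0:\ 2^j\le N\varepsilon_*}e^{-c2^j}\|\delta_{2^j/N}\|_q^q+e^{-cN}\lesssim\|\delta_{1/N}\|_q^q.$$

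Here we used $\|\delta_{2^j/N}\|_q\le C^j\|\delta_{1/N}\|_q$ from Theorem 2.4(b). The term $e^{-cN}$ is absorbed by the lower bounds of Corollary 2.5. As $\operatorname{Var}\widehat V\le\mathbb E\widehat s^{\,2}$, the result follows from (2.3). □

The next theorem gives matching lower bounds at every body. The competing procedures may use additional randomness, and may even depend on $K$. We postpone the proof to the end of the paper.

**Theorem 3.3** (Local optimality)**.** *Let $n\ge2$, $K\in\mathbb K(r,R)$, $0<\alpha<1/2$ and $N\ge N_0(n,r,R)$. Suppose that the radial function is observed in at most $2N$ directions. Each direction is uniformly distributed, and their joint distribution is arbitrary but does not depend on the body.*

*(a) Every estimator $T$ satisfies*

$$\sup_{L\in\mathcal N_N(K)}\mathbb E_L|T-\lambda_n(L)|\gtrsim D_K(N).$$

*(b) Every interval $J$ with coverage at least $1-\alpha$ for all $L\in\mathcal N_N(K)$ satisfies*

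$$\sup_{L\in\mathcal N_N(K)}\mathbb E_L|J|\gtrsim D_K(N).$$

*(c) Every interval $J$ that covers the volume for all realizations and all $L\in\mathcal N_N(K)$ satisfies $\mathbb E_K|J|\gtrsim W_K(N)$.*

Some neighbourhood is needed in (a), since an estimator could simply guess $\lambda_n(K)$. By (2.3), the neighbourhood $\mathcal N_N(K)$ shrinks to $K$ in the Hausdorff metric.

For $n\ge3$, Theorem 3.2 and Corollary 2.5 give the order $N^{-1/2-2/d}$ uniformly on $\mathbb K(r,R)$. We next compare this with sequential sampling and with the estimators (1.2). Part (a) below is the classical argument of Bakhvalov, applied to convex functions by Katscher *et al.* (1996), and is included for completeness. The spectral argument in (b) is akin to the lower bound for zonoids of Bourgain *et al.* (1989).

**Proposition 3.4.** *Let $n\ge3$, $0<\alpha<1/2$ and $N\ge N_0(n,r,R)$, and consider randomized procedures with at most $2N$ rays.*

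*(a) Even if each direction may depend on the earlier measurements, every estimator has mean absolute error $\gtrsim N^{-1/2-2/d}$ for some $K\in\mathbb K(r,R)$. The same bound holds for the expected length of any interval with coverage at least $1-\alpha$ on $\mathbb K(r,R)$.*

*(b) Consider an estimator (1.2) whose directions and real weights are chosen independently of the body. Its root mean squared error is $\gtrsim N^{-1/2-3/(2d)}$ for some $K\in\mathbb K(r,R)$, which can be taken to be a ball with one cap removed.*

*Proof.* (a) Choose $3N$ congruent caps of $RB$ with disjoint cones and angular radius $cN^{-1/d}$. Each has volume $a\asymp N^{-1-2/d}$. Remove them according to independent fair coins. For large $N$ the resulting body lies in $\mathbb K(r,R)$.

A ray reveals at most one coin, so at least $N$ coins remain independent and fair given the data. A data-dependent interval $J$ therefore contains the volume with conditional probability at most $C(|J|/a+1)/\sqrt N$. Taking expectations proves the claim for intervals. For an estimator $T$, take $J=[T-ca\sqrt N,T+ca\sqrt N]$ with $c$ small.

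(b) Fix a non-degenerate compact interval $I\subset((r/R)^n,1)$. For $a\in I$ and $\theta\in S$, the body $K_{\theta,a}=RB\cap\{x:x\cdot\theta\le Ra^{1/n}\}$ lies in $\mathbb K(r,R)$, and

$$\rho_{K_{\theta,a}}(u)^n=R^n\big(1-\varphi_a(\theta\cdot u)\big),\qquad\varphi_a(s)=(1-as^{-n})\mathbf 1\{s>a^{1/n}\}.$$

Fix a realization of the directions and weights, and put $e(f)=\sum_xw(x,X)f(x)-\kappa_n\int f\,d\sigma$. The errors of (1.2) at $RB$ and at $K_{\theta,a}$ differ by $R^ne(f_{\theta,a})$, where $f_{\theta,a}(u)=\varphi_a(\theta\cdot u)$. Let $Y_{k,j}$ be orthonormal spherical harmonics. The Funk–Hecke formula and Parseval's identity give

$$\int_I\int_Se(f_{\theta,a})^2\,\sigma(d\theta)\,da=\sum_{k\ge0}\int_Im_k(a)^2\,da\ \sum_je(Y_{k,j})^2, \tag{3.3}$$

where $m_k(a)=c_n\int_{-1}^1\varphi_a(s)P_k(s)(1-s^2)^{(d-2)/2}ds$. Differentiating twice gives $m_k''(a)=\psi(a)P_k(a^{1/n})$, with $\psi$ positive, continuous and independent of $k$.

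Let $h_k(a)=\chi(a)P_k(a^{1/n})$ for a fixed non-zero smooth $\chi\ge0$ supported inside $I$. Darboux's formula (Szegő, 1975, Thm. 8.21.8) states that, locally uniformly in $0<\phi<\pi$,

$$P_k(\cos\phi)=c_n'(k\sin\phi)^{-(d-1)/2}\Big(\cos\big((k+\tfrac{d-1}2)\phi-\tfrac{(d-1)\pi}4\big)+O(k^{-1})\Big).$$

The derivatives of $P_k$ are again Jacobi polynomials, and the same theorem gives $|P_k^{(j)}|\lesssim(1+k)^{j-(d-1)/2}$ for $j\le2$ on compact subsets of $(-1,1)$. Consequently,

$$\int_Im_kh_k''\,da=\int_I\psi\chi\,P_k(a^{1/n})^2\,da\gtrsim(1+k)^{-(d-1)},\qquad|h_k''|\lesssim(1+k)^{2-(d-1)/2}.$$

By the Cauchy–Schwarz inequality, $\int_Im_k^2\,da\gtrsim(1+k)^{-(d+3)}$. So (3.3) is at least a constant times the squared worst-case error of the rule in the Sobolev space $\mathbb H^s$ with $s=(d+3)/2$. By Hesse (2006), for $d\ge2$ and $s>d/2$, every rule on $S^d$ with at most $2N$ nodes and real weights has worst-case error at least $c_{s,d}N^{-s/d}$ in $\mathbb H^s$. Thus (3.3) is $\gtrsim N^{-1-3/d}$ for every realization.

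Taking expectations, the claimed bound holds at $RB$ or at some $K_{\theta,a}$. In the first case, Fatou's lemma gives it, with a smaller constant, for $K_{\theta,a}$ with $a$ close to $1$. □

We spell out the two cases of stereological interest. For $n=2$ and jittered sampling, the 100% interval $J_0$ has expected length of exact order $N^{-2}$ at every convex body.

For $n=3$, two independent rotations of one fixed configuration give an unbiased estimator and a 95% interval valid for all convex bodies. The standard deviation and the expected length are $O(N^{-3/2})$ on $\mathbb K(r,R)$. This order is locally minimax at every body among non-adaptive isotropic designs, and minimax on $\mathbb K(r,R)$ among all sequential designs. By contrast, no choice of directions and weights in (1.2) brings the worst-case root mean squared error below order $N^{-5/4}$. This covers Bayesian quadrature weights, spherical designs and determinantal point processes.

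These results concern orders of magnitude. The factor $\alpha^{-1/2}$ in $J_\alpha$ comes from Chebyshev's inequality and has not been optimized. We also leave open whether a single rotation can achieve the same orders. It remains to prove the local lower bound.

*Proof of Theorem 3.3.* We begin with (c). Let $X$ be the design. Obtain $L$ from $K$ by removing all caps with $v(g)\le1/(4N)$ and $\Gamma(g)\cap X=\emptyset$. Then $L\in\mathcal N_N(K)$, and $L$ produces the same data as $K$. Hence $|J|\ge\lambda_n(K\setminus L)$. Each point of $K\setminus K_{1/(4N)}$ is removed with probability at least $1/2$. So $\mathbb E_K|J|\ge\frac12W_K(4N)\gtrsim W_K(N)$ by Theorem 2.4(b).

For (a) and (b), we allow $X$ to consist of at most $2kN$ uniformly distributed directions, where $k\in\mathbb N$. Put $\varepsilon=1/(4C_0kN)$ and use the notation of (2.4). On $\Omega$ define

$$\mu=\sigma/\varepsilon,\qquad a(u)=\varepsilon t_u,\qquad A^2=\int_\Omega a^2\,d\mu=4\varepsilon\|\delta_\varepsilon\|_2^2,\qquad\varphi=a/A.$$

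We will find $c_1,c_2>0$, independent of $k$, such that every estimator $T$ satisfies

$$\sup_{L\in\mathcal N_N(K)}\mathbb P_L\big(|T-\lambda_n(L)|\ge c_1A\big)\ge c_2. \tag{3.4}$$

*Step 1: the function $\varphi$ is bounded.* For $u\in\Omega$ choose $g$ with $v(g)\le\varepsilon$ and $g(u)\ge t_u/4$. Lemma 2.2(b) gives $v(g)\gtrsim\varepsilon$. By Lemma 2.1(c), $\delta_\varepsilon\ge t_u/8$ on a set of measure $\gtrsim\varepsilon$. Thus $A^2\gtrsim\varepsilon^2t_u^2$, that is, $\varphi\lesssim1$.

*Step 2: two random bodies with the same data.* For a finite set $\Pi\subset\Omega$ let

$$L(\Pi)=K\cap\bigcap_{u\in\Pi}\{x:y_u\cdot x\le1\}.$$

Since $C_0\varepsilon\le1/N$, this body lies in $\mathcal N_N(K)$. Put $\Omega_X=\{u\in\Omega:\Gamma(g_u)\cap X=\emptyset\}$. By (2.4), $\mathbb P(u\in\Omega_X)\ge1/2$ for every $u\in\Omega$.

Given $X$, let $\Pi$ and $\Xi$ be independent Poisson processes with intensity measures $\mu$ and $\varphi\mathbf 1_{\Omega_X}\mu$. The bodies $L=L(\Pi)$ and $L'=L(\Pi\cup\Xi)$ have the same radial function on $X$. Let $\Delta=\lambda_n(L)-\lambda_n(L')\ge0$.

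*Step 3: their volumes differ by order $A$.* In the coordinates $(w,\tau)\mapsto w/(p(w)+\tau)$, with $w\in S$ and $0\le\tau\le1$, the volume element is $\asymp d\tau\,\sigma(dw)$. The cap of $g_u$ therefore has volume $\lesssim a(u)$. By Step 1,

$$\mathbb E\Delta^2\lesssim\mathbb E\Big(\sum_{u\in\Xi}a(u)\Big)^2\le\Big(\int_\Omega a\varphi\,d\mu\Big)^2+\int_\Omega a^2\varphi\,d\mu\lesssim A^2.$$

For a lower bound, take $\eta$ from (2.5) with $\gamma=1/2$, and consider a point $(w,\tau)$ with $\tau>\delta_{\eta\varepsilon}(w)$. By Lemma 2.3 and Step 1, the numbers

$$M=\mu\{u\in\Omega:g_u(w)>\tau\},\qquad M'=\int_{\Omega_X}\mathbf 1\{g_u(w)>\tau\}\,\varphi(u)\,\mu(du)$$

are both $\lesssim1$. Given $X$, the point lies in $L\setminus L'$ with probability $e^{-M}(1-e^{-M'})\gtrsim M'$. Integrating over $(w,\tau)$ and using (2.5) gives

$$\mathbb E(\Delta\mid X)\gtrsim\int_{\Omega_X}\varphi(u)\int_S(g_u-\delta_{\eta\varepsilon})_+\,d\sigma\,\mu(du)\gtrsim\int_{\Omega_X}\varphi\,a\,d\mu.$$

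Hence $\mathbb E\Delta\gtrsim A$. The Paley–Zygmund inequality yields $c_1,c_3>0$ with $\mathbb P(\Delta\ge2c_1A)\ge c_3$.

*Step 4: change of measure.* Let $\pi$ and $\pi'$ be the probabilities that $T$ errs by at least $c_1A$ on $L$ and on $L'$, respectively. With the same auxiliary randomness, $T$ takes the same value on both bodies. So $\pi+\pi'\ge c_3$.

Given $X$, the process $\Pi\cup\Xi$ is Poisson with intensity measure $(1+\varphi\mathbf 1_{\Omega_X})\mu$. Its density with respect to the law of $\Pi$ has second moment

$$\exp\Big(\int_{\Omega_X}\varphi^2\,d\mu\Big)\le\exp(1)<4.$$

The Cauchy–Schwarz inequality gives $\pi'\le2\sqrt\pi$. Thus $\pi\ge c_3^2/9$, which proves (3.4).

*Step 5: conclusion.* For each fixed $k$, Theorem 2.4(b) gives $A\gtrsim D_K(N)$, with a constant that also depends on $k$. The case $k=1$ of (3.4) proves (a).

For (b), let $\ell=\sup_{L\in\mathcal N_N(K)}\mathbb E_L|J|$, which we may assume finite, and fix $\alpha'\in(\alpha,1/2)$. By Markov's inequality, the midpoint of $J$ errs by more than $\ell/(\alpha'-\alpha)$ with probability at most $\alpha'$, for every $L\in\mathcal N_N(K)$. Repeat the procedure $k$ times independently, and let $T$ be the median of the midpoints. By Hoeffding's inequality, $T$ errs by more than $\ell/(\alpha'-\alpha)$ with probability at most $\exp(-2k(1/2-\alpha')^2)$. Fix $k$ so that this is less than $c_2$. Then (3.4) forces $\ell/(\alpha'-\alpha)\ge c_1A\gtrsim D_K(N)$. □
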